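# Cross-Layer Control of Time-Varying Wireless Networks with Bounded Interference: Optimal Buffers Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much buffer space a centralized wireless controller needs when it cannot foresee channels or traffic. Suppose that each link interferes with at most $\Delta$ others, and that the traffic of every frame of $W$ slots could be served in hindsight with spare rate $\epsilon$ on every link. We give link prices under which max-weight scheduling keeps every queue at most $65\Delta W/\epsilon$, however large the network is. For $\Delta\ge6$ and small $\epsilon$, no causal controller improves on this by more than a constant factor. For traffic with burst allowance $\sigma\ge1$, the optimal buffer is $\Theta(\Delta\sigma/\epsilon^2)$ in the same range. With congestion control, our algorithm attains in every frame the utility of a clairvoyant controller that leaves spare rate $\epsilon$, provided that such a controller exists. The upper bounds extend to greedy scheduling on conflict graphs, with the capacity region scaled down by the greedy ratio. We also find, up to a constant factor, how fast the interference graph may change before buffers must grow with the network.

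**Index Terms**—Cross-layer design, max-weight scheduling, imperfect scheduling, buffer sizing, adversarial channels, lower bounds.

## 1 Introduction

Cross-layer algorithms coordinate congestion control and MAC-layer scheduling through link prices. Sources respond to the prices, and a global scheduler selects a transmission configuration of large total price [2], [3]. Zheng, Chen, Xia, and Fang [1] combine this approach with two timescales and column generation. Their performance bound carries the approximation ratio $\rho$ of the scheduler over to the network utility.

That analysis concerns the limit of an iteration on a fixed problem. Changing connections are examined in [1] by simulation only. When channels and connections keep changing, there is no limit to wait for. The controller must commit to schedules before it knows which ones it will need, and its mistakes accumulate in the queues. We ask how large the buffers must be for such a controller to keep up with one that knows the future.

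Since interference is local, one may hope for an answer that does not involve the number of links $n$. The obstacle is that an optimal schedule is not local. A long chain of conflicts can force it to sacrifice one link for the benefit of distant ones, and in a large network some link might be sacrificed repeatedly. We show that suitable prices prevent this. Rates are normalized to at most one, and the results are as follows.

- **Buffers independent of network size.** Let each link have at most $\Delta$ interferers, and let each frame of $W$ slots be servable in hindsight with spare rate $\epsilon$ on every link. Then buffers of size $O(\Delta W/\epsilon)$ suffice, with no loss. If the traffic instead has burst allowance $\sigma\ge1$, then $O(\Delta\sigma/\epsilon^2)$ suffices. The algorithm solves one linear system per frame and one max-weight problem per slot.
- **Utility without a convergence period.** If spare rate $\epsilon$ is attainable in every frame, the utility admitted in each frame is at least the clairvoyant optimum with that spare rate. Sources, routes, and utilities may change from frame to frame. This result and the previous one also hold for greedy scheduling on conflict graphs, with rates scaled by $1/\rho$.
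- **Matching lower bounds.** For $\Delta\ge6$, small $\epsilon$, and $\rho=1$, both buffer bounds are optimal up to absolute constants among all causal controllers. This remains so for bipartite conflict graphs whose link rates fluctuate by only $O(\epsilon)$.
- **A threshold for mobility.** Let the interference graph change, with each frame's graph known when the frame starts. The frame-based bounds persist if every link meets at most $\Delta$ distinct interferers in any $\lceil640\Delta/\epsilon^2\rceil$ consecutive frames. For $\Delta\ge6$ and small $\epsilon$, replacing 640 by a sufficiently small constant forces buffers to grow at least logarithmically with $n$.

The closest earlier work concerns control under arbitrary time variation. Andrews, Jung, and Stolyar [4] and Lim, Jung, and Andrews [5] prove that max-weight is stable in adversarial networks, with queue bounds that grow with the network. Exponential weights, used for source routing in [6], are the usual means of making such a dependence logarithmic. Our frame-by-frame benchmark is the lookahead benchmark of Neely [7], also studied by Liang and Modiano [8]. When traffic may be refused, deterministic buffer bounds are available [7], [9]. The accompanying guarantees concern time-averaged total utility, with a gap that grows with $n$ at a fixed buffer size. Size-independent bounds on *average* delay are known for several stochastic models [10], [11]. We know of no earlier result that bounds every queue independently of $n$, without loss and near capacity, on all bounded-degree interference graphs with arbitrary channels.

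The proofs use several standard tools. The upper bound combines the ground-state identity for symmetric matrices with the level-set argument familiar from Cheeger's inequality [12]. Maintaining a matrix inequality by means of a resolvent is in the spirit of [13]. The lower bound uses Riesz products, Hellinger affinities, and the replacement of high-degree vertices by expanders [12].

Section 2 defines the model. Section 3 presents the algorithm and its guarantees, and Section 4 gives the lower bounds. Section 5 concludes. The longer proofs are in the appendices.

## 2 Problem Description

### 2.1 Network Model

Let $E$ be a set of $n$ links. Time is slotted, and the slots are grouped into consecutive frames of $W\ge1$ slots. In slot $t$ there is a finite nonempty set $\mathcal S(t)\subseteq[0,1]^E$ of allowed rate vectors, called *schedules*. Its convex hull is $\mathcal C(t)$.

Frame $k$ has an *interference graph* $H_k$ with vertex set $E$. For each slot $t$ of that frame we assume:

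- $A1$: Setting any coordinates of a schedule in $\mathcal S(t)$ to zero gives a schedule in $\mathcal S(t)$.
- $A2$: If $c,c'\in\mathcal S(t)$ have disjoint supports with no edge of $H_k$ between them, then $c+c'\in\mathcal S(t)$.

These assumptions cover multirate systems and SINR models with finite interference range. An important case is the *conflict-graph model*. There a schedule activates an independent set of $H_k$, and an active link $e$ transmits at rate $r_e(t)\in[0,1]$. We make no statistical assumption on the channels.

For integers $\Delta,K\ge1$, the network is *$(\Delta,K)$-bounded* if the union of any $K$ consecutive graphs $H_k$ has maximum degree at most $\Delta$. A fixed interference graph of maximum degree $\Delta$ gives a $(\Delta,K)$-bounded network for every $K$.

The queues start empty. With schedule $c(t)$ and arrivals $a(t)\ge0$, they evolve by

$$q_e(t+1)=[q_e(t)-c_e(t)]_++a_e(t).\tag{1}$$

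A *causal* controller learns $H_k$ at the start of frame $k$ and $\mathcal S(t)$ at the start of slot $t$. It sees $a(t)$ after choosing $c(t)$.

### 2.2 Global Scheduling

Given prices $\lambda\ge0$, the global scheduling problem is to maximize $\sum_e\lambda_ec_e$ over $c\in\mathcal S(t)$. We consider two schedulers, each with a ratio $\rho$.

- The *perfect scheduler* returns a maximizer, and $\rho=1$.
- The *greedy scheduler* applies to the conflict-graph model. It scans the links in nonincreasing order of $\lambda_er_e(t)$ and activates each link that has no active neighbor. Here $\rho\ge1$ is an upper bound on the number of mutually nonadjacent neighbors of a link in any $H_k$.

Under the node-exclusive model used in [1], the greedy scheduler has $\rho=2$.

### 2.3 Admissible Traffic

Let $0<\epsilon\le1$. The arrivals are *$(W,\epsilon)$-admissible at ratio $\rho$* if there are vectors $y(t)\in\mathcal C(t)$ such that

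$$\sum_{t\in I}a_e(t)\le\sum_{t\in I}\left(\frac{y_e(t)}{\rho}-\epsilon\right)\tag{2}$$

for every link $e$ and every frame $I$. The vectors $y(t)$ may depend on the future and are unknown to the controller.

The arrivals are *$(\sigma,\epsilon)$-regulated at ratio $\rho$* if there are $y(t)\in\mathcal C(t)$ for which (2), with $\sigma$ added to its right side, holds for every link and every interval $I$. In this definition we also allow $\epsilon=0$. For example, if a clairvoyant controller can keep all queues at most $\sigma$, then the arrivals are $(\sigma,0)$-regulated at ratio one.

## 3 A Two-Timescale Algorithm with Coupled Prices

Prices are updated once per frame, and a schedule is chosen in every slot. The price of a link is its backlog times a factor that also depends on the other backlogs. Throughout this section, the scheduler is one of the two in Section 2.2, $\rho$ is its ratio, and

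$$B=\frac{64\Delta W}{\epsilon},\qquad \omega=\frac WB=\frac{\epsilon}{64\Delta},\qquad K=\left\lceil\frac{640\Delta}{\epsilon^2}\right\rceil.\tag{3}$$

### 3.1 Safe Backlog Vectors

The controller stores a weight $M_{ee'}\in[0,1]$ for each unordered pair of links, recording how recently they interfered. Let $L_M$ be the corresponding Laplacian:

$$\phi^TL_M\phi=\sum_{\{e,e'\}}M_{ee'}(\phi_e-\phi_{e'})^2.$$

For a backlog vector $q\ge0$, define

$$N(q,M)=\frac12I+\frac{L_M}{2\Delta}-\operatorname{diag}\left(\frac{q_e^2}{B^2}\right).\tag{4}$$

We call $q$ *safe for $M$* if $N(q,M)$ is positive semidefinite. The safe vectors form a compact convex set, and increasing the weights preserves safety. If each link belongs to at most $\Delta$ pairs of positive weight, the diagonal of (4) shows that every safe vector satisfies $q_e\le B$.

### 3.2 Price Update and Scheduling

**Algorithm 1.** Scheduling with coupled prices

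Start with $M=0$. In frame $k$, let $q$ be the backlog at the start of the frame.

- Step 1: Set $M_{ee'}=1$ for every edge of $H_k$.
- Step 2 (slow timescale): Compute $w$ and $\lambda$ from
$$\big(N(q,M)+\omega^2I\big)w=\mathbf 1,\qquad \lambda_e=\frac{q_e}{B}\,w_e^2.\tag{5}$$
- Step 3 (fast timescale): In each slot $t$ of the frame, call the scheduler with prices $\lambda$ and transmit its output $c(t)$.
- Step 4: Replace each weight by $M^-_{ee'}=[M_{ee'}-1/K]_+$.

A pair has positive weight only if it interfered in one of the last $K$ frames. In a $(\Delta,K)$-bounded network, the positive weights therefore form a graph of maximum degree at most $\Delta$. If $q$ is safe, the system (5) has a unique solution, and $w>0$ by Fact A1 in Appendix A.

### 3.3 Performance Bounds

The scheduler optimizes for a single price vector. The first lemma shows that its output is also good for other prices, as long as their *ratios between neighboring links* are similar. The two price vectors may differ greatly in how they weigh distant parts of the network. For $w>0$, define

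$$D_w(\phi)=\sum_{\{e,e'\}\in H_k}w_ew_{e'}\left(\frac{\phi_e}{w_e}-\frac{\phi_{e'}}{w_{e'}}\right)^2.\tag{6}$$

**Lemma 1: Change of prices.** *Let $u\in[0,1]^E$ and $w>0$. Let $c$ be the output of the perfect or greedy scheduler in a slot $t$ of frame $k$, under the prices $\lambda_e=u_ew_e^2$. Then, for all $y\in\mathcal C(t)$ and $\phi\ge0$,*

$$\sum_eu_e\phi_e^2\left(\frac{y_e}{\rho}-c_e\right)\le\frac\epsilon2\sum_eu_e\phi_e^2+\frac{16}{\epsilon}D_w(\phi).\tag{7}$$

**Proof.** See Appendix B. □

Equation (5) is designed so that the matrix (4) absorbs the last term of (7).

**Lemma 2: Preservation of safety.** *Let the network be $(\Delta,K)$-bounded, and let $q$ be safe at the start of a frame of Algorithm 1. Take any $y(t)\in\mathcal C(t)$, and put $Y=\sum_ty(t)$ and $C=\sum_tc(t)$, summing over the frame. Every $q^+\ge0$ with*

$$q_e^+\le\max\{q_e+Y_e/\rho-C_e-\epsilon W,\;W\}\quad\text{for all }e\tag{8}$$

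*is safe for the weights $M^-$ produced in Step 4.*

**Proof.** See Appendix B. □

**Theorem 3: Buffer bound.** *Let the network be $(\Delta,K)$-bounded with $K$ as in (3), and let the arrivals be $(W,\epsilon)$-admissible at ratio $\rho$. Under Algorithm 1,*

$$q_e(t)\le\frac{65\Delta W}{\epsilon}\quad\text{for all links }e\text{ and slots }t.$$

**Proof.** The empty backlog is safe. Suppose that a frame starts with a safe vector $q$, and let $A$ be its total arrivals. By (1), its final backlog satisfies

$$q_e^+\le[q_e-C_e]_++A_e=\max\{q_e-C_e+A_e,\;A_e\}.\tag{9}$$

By (2), $A_e\le Y_e/\rho-\epsilon W\le W$. Thus (8) holds and $q^+$ is safe. By induction, every queue is at most $B$ at frame boundaries and at most $B+W$ between them. □

**Corollary 4: Bursts, loss, and delay.** *Let the interference graph be fixed, with maximum degree at most $\Delta$, and let $\sigma\ge1$. Each of the following is achieved by a causal controller using the perfect or greedy scheduler.*

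*(a) If the arrivals are $(\sigma,\epsilon)$-regulated at ratio $\rho$, every queue stays at most $390\Delta\sigma/\epsilon^2$.*

*(b) If they are only $(\sigma,0)$-regulated at ratio $\rho$, the same bound holds with each link discarding at most $\epsilon t$ units in the first $t$ slots, for every $t$.*

*(c) If they are $(W,\epsilon)$-admissible at ratio $\rho$, no data is still queued more than $260\Delta W/\epsilon^2$ slots after joining its queue.*

**Proof.** In all three cases, run Algorithm 1 with $\epsilon/2$ in place of $\epsilon$. For (a) and (b), take $W=\lceil2\sigma/\epsilon\rceil\le3\sigma/\epsilon$.

In case (a) the arrivals are $(W,\epsilon/2)$-admissible, so Theorem 3 applies.

In case (b), at the end of each frame discard $\epsilon W$ units from each queue, or its entire contents if smaller. Since $A_e\le Y_e/\rho+\epsilon W/2$, (9) shows that the remaining backlog satisfies (8) with $\epsilon/2$. The queues never exceed $128\Delta W/\epsilon+3W/2\le130\Delta W/\epsilon$.

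For (c) we borrow a device from [14]. Add dummy arrivals of $\epsilon/2$ per slot at every link, and serve each queue in order of arrival. Theorem 3 bounds the queues by $130\Delta W/\epsilon$. Data that has waited $\tau$ slots has at least $\tau\epsilon/2$ units behind it, which gives the claim. □

### 3.4 Joint Congestion Control

We now let the controller choose the arrivals. Frame $k$ has a finite set $S_k$ of sources. Source $s$ has a nonempty path $p_s$ and a continuous concave utility $U_s$ on $[0,\infty)$. All of these may change between frames. As in the price dynamics of [1], admitted traffic is charged at once to every link of its path. Remark 1 explains how to forward it hop by hop.

The benchmark for frame $k$ knows all the channel states of that frame:

$$\begin{aligned}\mathrm{OPT}_k(\rho,\epsilon)=\max\ &\sum_{s\in S_k}U_s(x_s)\\ \text{s.t. }&\sum_{s:e\in p_s}x_s\le\frac1{\rho W}\sum_ty_e(t)-\epsilon\quad\text{for all }e,\\ &x\ge0,\qquad y(t)\in\mathcal C(t).\end{aligned}\tag{10}$$

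**Algorithm 2.** Admission control

Run Algorithm 1, admitting traffic only at the end of each frame. After Step 4, let $\tilde q$ be the unserved backlog. Choose $x(k)\ge0$ to maximize $\sum_sU_s(x_s)$ subject to the vector

$$\Big(\tilde q_e+W\sum_{s:e\in p_s}x_s\Big)_{e\in E}$$

being safe for $M^-$. This is a convex program. Admit $Wx_s(k)$ units from source $s$.

**Theorem 5: Utility in every frame.** *Let the network be $(\Delta,K)$-bounded with $K$ as in (3), and let (10) be feasible in every frame. Under Algorithm 2, every queue stays at most $B$, and*

$$\sum_{s\in S_k}U_s(x_s(k))\ge\mathrm{OPT}_k(\rho,\epsilon)\quad\text{for every }k.$$

**Proof.** Suppose that frame $k$ starts with a safe vector $q$, and let $(x^*,y)$ solve (10). We have $\tilde q=[q-C]_+$. Admitting $Wx^*$ would add at most $Y_e/\rho-\epsilon W\le W$ to link $e$, so the resulting backlog would satisfy (8). By Lemma 2, $x^*$ is feasible for the admission program. Hence $x(k)$ exists and has at least the same utility, and the next frame also starts with a safe vector. □

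This gives a counterpart of the approximation bound of [1] that holds frame by frame.

**Corollary 6: Approximation ratio.** *Suppose that $U_s\ge0$ for all $s$, and that in every slot each link can transmit alone at rate at least $r_0>0$. For $0<\delta<1$, take $\epsilon=\delta r_0/(\rho(\Delta+1))$, and let the network be $(\Delta,K)$-bounded with $K$ as in (3). Then Algorithm 2 achieves utility at least $\frac{1-\delta}{\rho}\mathrm{OPT}_k(1,0)$ in every frame.*

**Proof.** Color $H_k$ properly with $\Delta+1$ colors. By $A2$, time-sharing the color classes gives $y^0(t)\in\mathcal C(t)$ with all coordinates at least $r_0/(\Delta+1)$. If $(x^*,y^*)$ attains $\mathrm{OPT}_k(1,0)$, then $(1-\delta)x^*/\rho$ and $(1-\delta)y^*+\delta y^0$ are feasible for (10). Concavity and nonnegativity give $U_s(\theta x)\ge\theta U_s(x)$ for $\theta\in[0,1]$. Now apply Theorem 5. □

**Remark 1.** For hop-by-hop forwarding, split $q_e$ into per-source counters $q_{e,s}$, and let link $e$ transmit the amounts that its service subtracts from them. Initialize each relay buffer of source $s$ with $B$ units of filler. The buffer between consecutive links $e,e'$ then holds $B+q_{e',s}-q_{e,s}$, which lies between $q_{e',s}$ and $2B$. It never underflows, and $2B$ per source suffices at each relay, whatever the path length. Delivered data lags admitted data by at most $|p_s|B$. A finishing source must append padding to flush its last data.

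**Remark 2.** Lemma 1 uses more than the approximation ratio of the scheduler, and some extra property is necessary. Consider $n/2$ disjoint conflicting pairs of unit-rate links, with arrivals of $1/(4\rho)$ per link and slot. For fixed $\rho>1$, an arbitrary $\rho$-approximate scheduler may ignore the lightest $\lfloor(1-1/\rho)i\rfloor$ of the $i$ pairs that it has ignored in all previous slots. It thereby starves a pair for $\Omega(\log n)$ slots under any prices. A controller that simply transmits the output of one such call per slot cannot have size-independent buffers.

## 4 Lower Bounds for Causal Controllers

The bounds in this section come from lack of foresight alone. They apply to randomized controllers with unlimited computation that may use any vector of $\mathcal C(t)$ in slot $t$. The controller may even discard up to $\epsilon t/2$ units per link in the first $t$ slots.

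### 4.1 Optimality of the Buffer Bounds

**Theorem 7: Lower bounds.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $\Delta\ge6$ and $0<\epsilon\le\epsilon_0$. In each case below there are a network with bipartite conflict graphs, a distribution on rates and arrivals, and a time at which every causal controller satisfies the stated bound. All link rates lie within $512\epsilon$ of $1/2$, and the traffic conditions hold at ratio one for every realization.*

*(a) For every $W\ge1$: a fixed graph of maximum degree at most $\Delta$, $(W,\epsilon)$-admissible arrivals, and*
$$\mathbb E\max_eq_e\ge c_0\Delta W/\epsilon.$$

*(b) For every $\sigma\ge1$: a fixed graph of maximum degree at most $\Delta$, $(\sigma,\epsilon)$-regulated arrivals, and*
$$\mathbb E\max_eq_e\ge c_0\Delta\sigma/\epsilon^2.$$

*(c) For every $W\ge1$ and infinitely many $n$: a $(\Delta,K')$-bounded network with $n$ links and $K'\ge c_0\Delta/\epsilon^2$, $(W,\epsilon)$-admissible arrivals, and*
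$$\mathbb E\max_eq_e\ge\frac{\epsilon W\ln n}{2\ln(1/\epsilon)}.$$

**Proof.** See Appendix B, which uses the construction below. □

Parts (a) and (b) match Theorem 3 and Corollary 4(a). Part (b), applied with $2\epsilon$, also matches Corollary 4(b). Part (c) shows that the horizon $K$ in (3) has the right order.

### 4.2 The Network

Let $h\in(0,1]$ be the expansion constant of Fact A3, and let $\epsilon_0=h/16384$. Put

$$\ell=\left\lfloor\frac{h}{4096\epsilon}\right\rfloor,\qquad m=\left\lfloor\frac{\ell^2}{5}\right\rfloor,\qquad\alpha=\frac{h}{8\ell},\qquad\vartheta=\frac{2\pi}{\ell}.\tag{11}$$

Then $\ell\ge4$, $m\ge3$, $m=\Theta(\epsilon^{-2})$, and $512\epsilon\le\alpha\le\min\{1024\epsilon,1/32\}$.

Fix an integer $\Gamma\ge1$ and let $J=\Gamma m$. Divide $1,\dots,J$ into $\Gamma$ consecutive groups of size $m$. These indices label both coordinates and frames.

A *site* is a pair $v=(z,\eta)$ with $z\in\mathbb Z_\ell^J$ and $\eta\in\{-1,1\}^m$. The sites with a given $z$ form a *cloud*. There are two kinds of edges between sites.

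- Each cloud carries a 3-regular graph with edge expansion at least $h$.
- For each group $g$, the site $(z,\eta)$ is joined to its *$g$-partner* $(z+\eta^{(g)},-\eta)$. Here $\eta^{(g)}$ equals $\eta$ on the coordinates of group $g$ and is zero elsewhere. The $g$-partner map is an involution.

Each site $v$ has two links, $v^+$ and $v^-$. The link $v^+$ conflicts with $v^-$ and with the minus links of all sites adjacent to $v$. The conflict graph is bipartite, with maximum degree at most $\Gamma+4$.

The *fixed version* uses this graph in every frame. In the *mobile version*, frame $j$ omits the partner edges of all groups other than the one containing $j$.

### 4.3 Channels and Traffic

Write $\langle\cdot\rangle$ for the uniform average over sites. Let $b_1,\dots,b_J$ be independent uniform signs, and define the Riesz products

$$\mu_j(z)=\prod_{i=1}^j\left(1+\frac{b_i}{2}\cos\vartheta z_i\right),\qquad\mu_0=1.\tag{12}$$

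Each $\mu_j$ is positive and has $\langle\mu_j\rangle=1$. For frame $j$, in group $g$, put

$$\nu_j(z,\eta)=\min\{\mu_{j-1}(z),\,\mu_{j-1}(z+\eta^{(g)})\},\qquad \xi_j(z)=\frac{\bar\nu_j(z)}{\mu_{j-1}(z)}\cos\vartheta z_j,\tag{13}$$

where $\bar\nu_j(z)$ is the average of $\nu_j(z,\eta)$ over $\eta$. Thus $|\xi_j|\le1$. The function $\nu_j$ depends only on the signs and coordinates with indices below $j$.

In slot $t$ of frame $j$, the rates are

$$r_{v^\pm}(t)=\tfrac12\big(1\pm(-1)^t\alpha\xi_j(z)\big).\tag{14}$$

The clairvoyant controller activates all plus links for the fraction $\frac12+(-1)^tb_j/4$ of the slot, and all minus links for the remainder. Its rates are

$$y_{v^\pm}(t)=\frac14+\frac{\alpha b_j\xi_j(z)}8\pm(-1)^t\left(\frac{b_j}8+\frac{\alpha\xi_j(z)}4\right).\tag{15}$$

In every slot of the frame except the last, each link receives $\frac14-\epsilon-\frac\alpha8$ units. In the last slot it receives the amount that brings its frame total to $\sum_t(y_e(t)-\epsilon)$. In particular, $b_j$ is revealed only after all the decisions of frame $j$. After frame $J$, the graph stays unchanged, all rates are $1/2$, and arrivals stop.

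The next lemma says that the controller cannot profit from favoring the plus links in one region and the minus links in another. The idle sites between the regions cost at least as much as it gains.

**Lemma 8: Limit on service.** *In either version of the network, every $c\in\mathcal C(t)$ in a slot of frame $j$ satisfies*

$$\big\langle\mu_{j-1}\,(c_{v^+}+c_{v^-})\big\rangle\le\tfrac12.$$

The last lemma lets a single set of partner edges be used for $\Theta(\epsilon^{-2})$ consecutive frames.

**Lemma 9: Overlap.** *For every $j$ and every choice of signs, $\langle\nu_j\rangle\ge1/8$.*

Both lemmas are proved in Appendix B.

## 5 Conclusions

With bounded interference and positive spare rate, the buffer needed to make up for ignorance of future channels and traffic does not depend on the size of the network. For $\Delta\ge6$ and small $\epsilon$, its worst-case value is $\Theta(\Delta W/\epsilon)$ in the frame model and $\Theta(\Delta\sigma/\epsilon^2)$ in the burst model with $\sigma\ge1$. Ordinary max-weight scheduling attains these values once its prices are coupled through (5).

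The algorithm is centralized, and perfect scheduling is NP-hard in general. The lower bounds are proved for $\rho=1$ and use very large networks built from expanders, so geometric networks may allow a better dependence on $\Delta$. We leave open whether prices computed within a bounded number of hops can give the same guarantees.

## Appendix A: Preliminaries on Matrices and Expanders

Let $Z$ be a symmetric matrix with nonpositive off-diagonal entries. Then $|\phi|^TZ|\phi|\le\phi^TZ\phi$, where $|\phi|$ is taken coordinatewise. Positive semidefiniteness of $Z$ therefore needs to be checked only on nonnegative vectors.

**Fact A1.** *If $Z$ is also positive definite, then $w=Z^{-1}\mathbf 1$ is positive.*

Indeed, $w$ is the unique minimizer of $\frac12w^TZw-\mathbf 1^Tw$, and $|w|$ does at least as well. Hence $w\ge0$, and $Zw=\mathbf 1$ then gives $Z_{ee}w_e\ge1$.

**Fact A2 (ground-state identity).** *For $w>0$ and any $\phi$,*

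$$\phi^TZ\phi=\sum_e\frac{(Zw)_e}{w_e}\phi_e^2-\sum_{\{e,e'\}}Z_{ee'}w_ew_{e'}\left(\frac{\phi_e}{w_e}-\frac{\phi_{e'}}{w_{e'}}\right)^2.$$

This follows by expanding the squares.

**Fact A3** ([12], [15]). *There is an absolute constant $h\in(0,1]$ such that every even number of vertices, at least four, carries a 3-regular graph with edge expansion at least $h$. That is, every set $X$ containing at most half of the vertices has at least $h|X|$ outgoing edges.*

## Appendix B: Remaining Proofs

**Proof of Lemma 1.** By linearity, we may assume that $y$ is a schedule. Put

$$f_e=\phi_e/w_e,\qquad\beta_e=\lambda_ec_e,\qquad\beta'_e=\lambda_ey_e.$$

The left side of (7) equals $\sum_ef_e^2(\beta'_e/\rho-\beta_e)$.

We first record an estimate for adjacent links $e,e'$ and a number $0\le\beta\le\min\{\lambda_e,\lambda_{e'}\}$. We have

$$|f_e^2-f_{e'}^2|\le2f_e|f_e-f_{e'}|+(f_e-f_{e'})^2\le\frac\epsilon4f_e^2+\frac8\epsilon(f_e-f_{e'})^2.$$

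Since $\beta\le u_ew_e^2$ and $\beta\le\min\{w_e^2,w_{e'}^2\}\le w_ew_{e'}$, it follows that

$$\beta|f_e^2-f_{e'}^2|\le\frac\epsilon4u_e\phi_e^2+\frac8\epsilon w_ew_{e'}(f_e-f_{e'})^2.\tag{16}$$

*Perfect scheduler.* For $\tau\ge0$, let $T=\{e:f_e^2>\tau\}$. Define a set $R$ of links to switch off as follows.

- A link $e\in T$ belongs to $R$ if it has a neighbor $e'\notin T$ with $\beta_{e'}\ge\beta'_e$.
- A link $e\notin T$ belongs to $R$ if it has a neighbor $e'\in T$ with $\beta'_{e'}\ge\beta_e$.

Every edge leaving $T$ has an endpoint in $R$. By $A1$ and $A2$, the vector that equals $y$ on $T\setminus R$, equals $c$ outside $T\cup R$, and vanishes on $R$ is a schedule. The optimality of $c$ gives

$$\sum_{e\in T}(\beta'_e-\beta_e)\le\sum_{e\in T\cap R}\beta'_e+\sum_{e\in R\setminus T}\beta_e.\tag{17}$$

Among the neighbors $e'$ of $e$ with $\beta_{e'}\ge\beta'_e$, let $\pi'(e)$ be one with the smallest $f_{e'}$. Among those with $\beta'_{e'}\ge\beta_e$, let $\pi(e)$ be one with the largest $f_{e'}$. Terms involving a nonexistent neighbor are omitted below. Then $e\in T\cap R$ exactly when $f_{\pi'(e)}^2\le\tau<f_e^2$, and $e\in R\setminus T$ exactly when $f_e^2\le\tau<f_{\pi(e)}^2$. Integrating (17) over $\tau$ yields

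$$\sum_ef_e^2(\beta'_e-\beta_e)\le\sum_e\beta'_e\big[f_e^2-f_{\pi'(e)}^2\big]_++\sum_e\beta_e\big[f_{\pi(e)}^2-f_e^2\big]_+.\tag{18}$$

Rates are at most one, so each coefficient on the right is at most the prices of both links involved. Thus (16) applies to every term. Each link indexes at most two terms, and each edge occurs in at most one nonzero term of each sum. Adding the estimates proves (7).

*Greedy scheduler.* For each link $e$ in the support of $y$, let $\pi(e)=e$ if the greedy scheduler activates $e$. Otherwise let $\pi(e)$ be a neighbor activated before $e$ was scanned. Then $\beta_{\pi(e)}\ge\beta'_e$. The support of $y$ is independent, so each link has at most $\rho$ preimages. Hence

$$\sum_e\beta'_ef_e^2\le\rho\sum_e\beta_ef_e^2+\sum_{e:y_e>0}\beta'_e\big[f_e^2-f_{\pi(e)}^2\big]_+.$$

Each edge occurs in at most one nonzero term of the last sum. Applying (16) and dividing by $\rho\ge1$ proves (7). □

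**Proof of Lemma 2.** Let $M$ denote the weights after Step 1. That step only increases weights, so $q$ is safe for $M$. Put $u=q/B\in[0,1]^E$, $u^+=q^+/B$, and

$$\zeta_e=(Y_e/\rho-C_e-\epsilon W)/B\in[-2\omega,\omega].$$

Condition (8) says that $0\le u_e^+\le\max\{u_e+\zeta_e,\omega\}$. Therefore

$$u_e^+\le u_e+\omega,\qquad(u_e^+)^2\le(u_e+\zeta_e)^2+\omega^2\le u_e^2+2u_e\zeta_e+5\omega^2.\tag{19}$$

Fix $\phi\ge0$ with $\sum_e\phi_e^2=1$, and let $P=\sum_eu_e\phi_e^2$. By Appendix A, it suffices to show that $\phi^TN(q^+,M^-)\phi\ge0$.

If $P<1/5$, the first inequality of (19) gives

$$\sum_e(u_e^+)^2\phi_e^2\le2P+2\omega^2<\tfrac12.$$

The claim follows from (4), because a Laplacian is positive semidefinite.

Now let $P\ge1/5$. Sum (7) over the $W$ slots and use (19). Since $32\omega/\epsilon=1/(2\Delta)$, we obtain

$$\sum_e\big((u_e^+)^2-u_e^2\big)\phi_e^2\le-\epsilon\omega P+\frac{D_w(\phi)}{2\Delta}+5\omega^2.\tag{20}$$

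Next apply Fact A2 to $Z=N(q,M)+\omega^2I$. Here $Zw=\mathbf 1$ and $Z_{ee'}=-M_{ee'}/(2\Delta)$, with $M_{ee'}=1$ on $H_k$. Thus

$$\phi^TN(q,M)\phi\ge\frac{D_w(\phi)}{2\Delta}-\omega^2.\tag{21}$$

Finally, $M-M^-$ has entries at most $1/K$ and is supported on a graph of maximum degree at most $\Delta$. Hence

$$\frac1{2\Delta}\phi^T(L_M-L_{M^-})\phi\le\frac1K\le\frac{\epsilon\omega}{10}.\tag{22}$$

Combining (20)–(22) and using $\omega\le\epsilon/64$ gives

$$\phi^TN(q^+,M^-)\phi\ge\epsilon\omega P-6\omega^2-\frac{\epsilon\omega}{10}\ge\epsilon\omega\left(\frac15-\frac6{64}-\frac1{10}\right)>0.\qquad\square$$

**Proof of Lemma 8.** By linearity, we may assume that $c$ is a schedule. Write $\mu=\mu_{j-1}$, $\nu=\nu_j$, and $\xi=\xi_j$. Let $g$ be the group of $j$, and let $v'$ denote the $g$-partner of $v$.

Set $\chi_v=1$ if $v^+$ is active, $\chi_v=-1$ if $v^-$ is active, and $\chi_v=0$ otherwise. Let $d_v=1-|\chi_v|$ indicate an idle site. By (14),

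$$c_{v^+}+c_{v^-}=\tfrac12\big(1-d_v+(-1)^t\alpha\xi\chi_v\big).$$

It therefore suffices to prove

$$\alpha\,|\langle\mu\xi\chi\rangle|\le\langle\mu d\rangle.\tag{23}$$

Two sites joined by a cloud edge or a $g$-partner edge cannot have values $1$ and $-1$. In particular, $|\chi_v-\chi_{v'}|\le d_v+d_{v'}$.

Let $\bar\chi(z)$ be the average of $\chi$ over the cloud of $z$. Suppose that this cloud has $n_+,n_-,n_0$ sites with values $1,-1,0$. By symmetry, assume $n_-\le n_+$. Every cloud edge leaving the minus sites ends at an idle site, so $hn_-\le3n_0$. Summing over the cloud,

$$\sum|\chi-\bar\chi|\le2\sum|\chi-1|=2n_0+4n_-\le(2+12/h)\,n_0.$$

Since $\mu$ is constant on each cloud,

$$\langle\mu|\chi-\bar\chi|\rangle\le(2+12/h)\langle\mu d\rangle.\tag{24}$$

For $v=(z,\eta)$, let $\kappa=\eta^{(g)}_j\in\{-1,1\}$ and define

$$F(v)=\nu(v)\,\kappa\,\sin\big(\vartheta(z_j+\kappa/2)\big).$$

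Then $F(v')=-F(v)$ and $|F(v)|\le\min\{\mu(v),\mu(v')\}$. Consequently,

$$|\langle F\chi\rangle|=\tfrac12\big|\langle F(v)(\chi_v-\chi_{v'})\rangle\big|\le\langle\mu d\rangle.\tag{25}$$

The function $\nu$ does not depend on $\kappa$. The average of $F$ over the cloud of $z$ is therefore

$$\bar\nu(z)\sin(\vartheta/2)\cos\vartheta z_j=\sin(\pi/\ell)\,\mu(z)\xi(z).$$

Using (24) and (25), we get

$$\sin(\pi/\ell)\,|\langle\mu\xi\chi\rangle|=|\langle F\bar\chi\rangle|\le|\langle F\chi\rangle|+\langle\mu|\chi-\bar\chi|\rangle\le\frac{15}{h}\langle\mu d\rangle.$$

Since $\sin(\pi/\ell)\ge2/\ell$ and $\alpha=h/(8\ell)$, this implies (23). □

**Proof of Lemma 9.** Fix $\eta$, and take all averages over $z$. Put $\mu(z)=\mu_{j-1}(z)$ and $\mu'(z)=\mu_{j-1}(z+\eta^{(g)})$. These are product densities that differ in at most $m$ factors.

Let $p,p'$ be a pair of differing factors. Both have mean one and are at least $1/2$, and $|p-p'|\le\pi/\ell$. Hence

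$$\langle\sqrt{pp'}\rangle=1-\tfrac12\big\langle(\sqrt p-\sqrt{p'})^2\big\rangle\ge1-\frac{\pi^2}{4\ell^2}.$$

Multiplying over the coordinates gives $\langle\sqrt{\mu\mu'}\rangle\ge1-m\pi^2/(4\ell^2)\ge1/2$. By the Cauchy–Schwarz inequality,

$$\tfrac14\le\langle\min\{\mu,\mu'\}\rangle\,\langle\max\{\mu,\mu'\}\rangle\le2\langle\min\{\mu,\mu'\}\rangle.$$

Averaging over $\eta$ completes the proof. □

**Proof of Theorem 7.** We first check the traffic conditions. The signs $(-1)^t$ sum to $-1$, $0$, or $1$ on any interval. By (15) and $1+b_j\xi_j\ge0$, the arrival in the last slot of a frame is at least

$$\left(\frac14-\epsilon-\frac\alpha8\right)-\left(\frac18+\frac\alpha4\right)>0.$$

All arrivals are therefore nonnegative. They are $(W,\epsilon)$-admissible by construction, with $y_e(t)=1/4$ after frame $J$.

During the first $J$ frames, the running sum of $a_e(t)-y_e(t)+\epsilon$ vanishes at frame boundaries. By (15), it lies in $[-W\alpha/4-1/4,\;1/4]$ between them. Afterwards it decreases. Thus the arrivals are also

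$$\big(W\alpha/4+1/2,\;\epsilon\big)\text{-regulated}.\tag{26}$$

Let $Q_v=q_{v^+}+q_{v^-}$ at the end of frame $J$. This is at least the total arrivals at site $v$, minus its offered service and its discards. We bound $\mathbb E\langle\mu_JQ\rangle$ frame by frame.

*Service.* Condition on $b_1,\dots,b_{j-1}$ and on the controller's internal randomness. These determine every decision of frame $j$, and the conditional mean of $\mu_J$ is $\mu_{j-1}$. By Lemma 8, the expected $\mu_J$-weighted service in frame $j$ is at most $W/2$.

*Arrivals.* By (15), site $v$ receives $W(\frac12+\frac14\alpha b_j\xi_j-2\epsilon)$ units in frame $j$. Averaging over $b_j,\dots,b_J$ gives

$$\mathbb E\langle\mu_Jb_j\xi_j\rangle=\tfrac12\,\mathbb E\langle\bar\nu_j\cos^2\vartheta z_j\rangle=\tfrac14\,\mathbb E\langle\nu_j\rangle\ge\frac1{32}.$$

The second equality holds because $\bar\nu_j$ does not depend on $z_j$. The inequality is Lemma 9.

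Each frame therefore contributes at least $W(\alpha/128-2\epsilon)\ge2\epsilon W$. Discards remove at most $\epsilon WJ$ from a site in total, so $\mathbb E\langle\mu_JQ\rangle\ge\epsilon WJ$. Since $\mu_J$ is a probability density and each site has two links,

$$\mathbb E\max_eq_e\ge\tfrac12\epsilon WJ=\tfrac12\epsilon W\Gamma m.\tag{27}$$

For (a), use the fixed version with $\Gamma=\Delta-4\ge\Delta/3$, and recall that $m=\Theta(\epsilon^{-2})$.

For (b), use the same network with $W=\lfloor2\sigma/\alpha\rfloor\ge\sigma/(1024\epsilon)$. By (26), the arrivals are $(\sigma,\epsilon)$-regulated, and (27) gives the claim.

For (c), use the mobile version with arbitrary $\Gamma$, and let $K'=(\Delta-5)m=\Theta(\Delta/\epsilon^2)$. Any $K'$ consecutive frames use the partner edges of at most $\Delta-4$ groups, so the network is $(\Delta,K')$-bounded. It has $n=2^{m+1}\ell^J\le(4\ell)^J\le\epsilon^{-J}$ links. Hence $J\ge\ln n/\ln(1/\epsilon)$, and (27) completes the proof. □
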